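# Recursive estimation of the copula in the presence of ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution whose margins have atoms has many copulas. We study which one is selected, for i.i.d. data, by recursive estimators built on stochastic approximation quantiles with steps proportional to $1/n$. Without smoothing, and whatever the distribution, the estimator converges almost surely at every point whose coordinates are, together with 1, linearly independent over the rationals. The limit is a new copula, in general different from the checkerboard copula. At every other point with irrational coordinates, and at rational points such as $(1/2,1/2)$, the estimator diverges almost surely for suitable independent Bernoulli variables. Kernel smoothing with a bandwidth of order $n^{-\beta}$ selects the checkerboard copula when $0<\beta<1$, and can fail to do so when $\beta\ge1$.

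*Keywords:* Checkerboard copula; Discrete data; Oscillating random walk; Recursive methods; Stochastic approximation

## 1. Introduction

Let $\mathbf X=(X_1,\dots,X_d)^\top$, $d\ge2$, have distribution function $F$ and margins $F_1,\dots,F_d$. A copula of $F$ is any copula $C$ such that $F(\mathbf x)=C\{F_1(x_1),\dots,F_d(x_d)\}$. It is not unique when the margins have atoms. The usual choice is the checkerboard copula $C^\boxplus$, obtained by spreading each atom uniformly and independently across coordinates (Genest and Nešlehová, 2007; Rüschendorf, 2009). Its estimation from a stored sample is well understood (Genest et al., 2014, 2017).

Camirand Lemyre and Decrouez (2021) proposed to estimate a copula without storing the sample. Each marginal quantile is tracked by the algorithm of Robbins and Monro (1951), in the smoothed form of Amiri and Thiam (2014), and one records how often a new observation falls below all the current estimates. Their theory requires marginal densities, but the algorithm also runs on counts or rounded data. At an atom, the quantile estimate keeps crossing its target, so that tied observations are counted sometimes as below it and sometimes as above it. The recursion therefore breaks ties by itself, and we ask which copula results.

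Without smoothing, the answer depends on the arithmetic of the evaluation point $\mathbf u$. If $1,u_1,\dots,u_d$ are linearly independent over $\mathbb Q$, the estimator converges for every $F$. The limit is a copula $C^\star$ of $F$ that does not depend on the tuning constants. For a positively quadrant dependent pair, $C^\star\ge C^\boxplus$, and the inequality can be strict. At points that we call resonant, the estimator can oscillate forever, even under independence. Among points with irrational coordinates, these two results give a necessary and sufficient condition for convergence under every $F$. We also show that enough smoothing selects $C^\boxplus$, and we compute the resulting bias for count data.

To our knowledge, neither $C^\star$ nor this dichotomy has been described before, but several ingredients are known. In one dimension, Yu et al. (2025) discuss the $1/n$ rate of stochastic approximation at a jump. The rescaled iterate resembles the oscillating random walk of Kemperman (1974), whose invariant law was found by Borovkov (1981); see also Vysotsky (2024). We need the joint law of several such walks, which we obtain from the duality of Siegmund (1976). Finally, a related selection problem arises for differential equations with intersecting discontinuity surfaces. There, smoothing leads to bilinear weights (Alexander and Seidman, 1998), while discretization can produce erratic motion (Jeffrey et al., 2018).

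## 2. Definition of the estimators and of the limiting copula

Let $\mathbf X_0,\mathbf X_1,\dots$ be independent copies of $\mathbf X$, and fix $\mathbf u\in(0,1)^d$. Put $q_j\equiv F_j^{-1}(u_j)$ and $p_j\equiv F_j(q_j)-F_j(q_j-)$. We call $u_j$ *tied* if $F_j(q_j-)<u_j<F_j(q_j)$, and write $J$ for the set of such indices. For $j\in J$, let
$$\lambda_j\equiv\{u_j-F_j(q_j-)\}/p_j,\qquad a_j(x)\equiv\mathbf 1(x<q_j)+\lambda_j\mathbf 1(x=q_j).$$
For $j\notin J$, let $a_j(x)\equiv\mathbf 1\{F_j(x)\le u_j\}$. Then $\mathbf Ea_j(X_j)=u_j$ and $C^\boxplus(\mathbf u)=\mathbf E\prod_ja_j(X_j)$.

Given constants $Q_{0,j}\in\mathbb R$ and gains $\alpha_j>0$, the quantiles are estimated by
$$Q_{n,j}=Q_{n-1,j}+\alpha_jn^{-1}(u_j-A_{n,j}).\tag{2.1}$$
The *plain* recursion uses $A_{n,j}=\mathbf 1(X_{n,j}\le Q_{n-1,j})$. The *smooth* recursion uses $A_{n,j}=H\{(Q_{n-1,j}-X_{n,j})/b_n\}$, where $H$ is the distribution function of a kernel $K$. The average $n^{-1}\sum_{i\le n}\prod_jA_{i,j}$ is denoted by $C_n(\mathbf u)$ in the plain case and by $\mathcal C_n(\mathbf u)$ in the smooth case. In the smooth case, we also put $\widetilde C_n(\mathbf u)\equiv n^{-1}\sum_{i\le n}\mathbf 1(\mathbf X_i\le\mathbf Q_{i-1})$.

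Thus $\widetilde C_n$ and $\mathcal C_n$ are the two estimators of Camirand Lemyre and Decrouez (2021), with a common bandwidth and constant gains, and $C_n$ is their zero-bandwidth version. Those authors compute the gain from a density estimate, which has no finite target at an atom. Their choice is covered only by Theorem 4(ii).

We now construct $C^\star$. For a coordinate $j$, a point $x$, a level $v\in(0,1)$ and a starting value $Y_0=y$, define the walk
$$Y_k=Y_{k-1}-v+\mathbf 1(X_{k,j}<x)+\mathbf 1(X_{k,j}=x,\ Y_{k-1}\ge v).\tag{2.2}$$
It compares the rank of $x$ with the level $v$, breaking each tie in the direction of the current verdict. By induction, $Y_k$ is nondecreasing in $y$, and nonincreasing in $v$ and in each $X_{i,j}$. Let $\Theta_1,\dots,\Theta_d$ be independent uniform variables on $[0,1)$, independent of the data. With $x=X_{0,j}$ and $y=\Theta_j$, set
$$U_j\equiv\inf\{v\in(0,1):Y_k\to-\infty\},\qquad C^\star(\mathbf u)\equiv\mathbf P(U_1\le u_1,\dots,U_d\le u_d),$$
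where $\inf\emptyset=1$.

For $j\in J$, we write $Y_{k,j}(y)$ for the walk with $x=q_j$ and $v=u_j$, and put
$$W_j\equiv\sup\{y:Y_{k,j}(y)\to-\infty\},\qquad m_j\equiv\mathbf EW_j-1/2.$$
The number $m_j$ is finite and depends only on $u_j$, $F_j(q_j-)$ and $F_j(q_j)$.

## 3. Almost sure behavior

We call $\mathbf u$ *resonant* if some $\mathbf k\in\mathbb Z^d$ satisfies $\mathbf k^\top\mathbf u\in\mathbb Z$ while $k_ju_j\notin\mathbb Z$ for at least one $j$. Every point of the diagonal is resonant. Let $r_j$ be the denominator of $u_j$ in lowest terms, with $r_j=\infty$ if $u_j$ is irrational. When $|m_j|>1/(2r_j)$, put
$$\omega_j\equiv m_j\quad\text{if }r_j=\infty,\qquad\omega_j\equiv\Big(r_j\log\frac{2r_jm_j+1}{2r_jm_j-1}\Big)^{-1}\quad\text{otherwise}.$$
Two conditions will be used.

($\mathcal R$) Every $u_j$ is tied, $|m_j|>1/(2r_j)$ for all $j$, and $\omega_1,\dots,\omega_d$ are linearly independent over $\mathbb Q$.

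($\mathcal K$) $K$ is a continuous symmetric density, positive on $(-1,1)$ and zero elsewhere, and $b_n=bn^{-\beta}$ with $b,\beta>0$.

**Theorem 1.** *(i) For every $F$, $C^\star$ is a copula of $F$. It is the independence copula if $X_1,\dots,X_d$ are independent.*

*(ii) If $d=2$ and $F(x_1,x_2)\ge F_1(x_1)F_2(x_2)$ everywhere, then $C^\star\ge C^\boxplus$. The inequality is strict at $\mathbf u$ if both levels are tied, $\mathbf P(X_1=q_1,X_2=q_2)>0$ and $C^\boxplus(\mathbf u)>u_1u_2$.*

**Theorem 2.** *Let $F$ be arbitrary. If $1$ and the $u_j$, $j\in J$, are linearly independent over $\mathbb Q$, then $C_n(\mathbf u)\to C^\star(\mathbf u)$ almost surely.*

The hypothesis holds for almost every $\mathbf u$. By Fubini's theorem, if the tuning constants do not depend on $\mathbf u$, then $C_n\to C^\star$ in $L^1([0,1]^d)$ almost surely. In particular, Spearman's rho computed by integrating $C_n$ estimates the rho of $C^\star$. The next result shows that the exceptional set cannot be removed.

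**Theorem 3.** *(i) Suppose that $\mathbf u$ is resonant, that $X_1,\dots,X_d$ are independent and that ($\mathcal R$) holds. Then the set of limit points of $C_n(\mathbf u)$ is almost surely a nonrandom interval with $u_1\cdots u_d$ in its interior.*

*(ii) For every $\mathbf u$, some Bernoulli margins satisfy ($\mathcal R$). If all $u_j$ are irrational and tied, and the values $F_j(q_j-)$ are fixed, then ($\mathcal R$) holds for almost every value of $(F_1(q_1),\dots,F_d(q_d))$.*

A nontrivial integer relation between $1$ and irrational levels is always a resonance. Theorems 2 and 3 thus give the following characterization.

**Corollary.** *Let $u_1,\dots,u_d$ be irrational. Then $C_n(\mathbf u)$ converges almost surely for every $F$ if and only if $1,u_1,\dots,u_d$ are linearly independent over $\mathbb Q$.*

We turn to the smooth recursion. When all levels are tied, $C^\boxplus$ is multilinear near $\mathbf u$, and $C^{(j)}$ and $C^{(j\ell)}$ denote its first and mixed partial derivatives at $\mathbf u$. Put $t_j\equiv H^{-1}(\lambda_j)$, $c_j\equiv\alpha_jp_jK(t_j)$, $\sigma_{j\ell}\equiv\mathrm{Cov}\{a_j(X_j),a_\ell(X_\ell)\}$ and
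$$\psi(\mathbf x)\equiv\prod_ja_j(x_j)-C^\boxplus(\mathbf u)-\sum_jC^{(j)}\{a_j(x_j)-u_j\}.$$

**Theorem 4.** *Assume ($\mathcal K$). All statements below hold almost surely.*

*(i) If $\beta<1$, then $\mathcal C_n(\mathbf u)\to C^\boxplus(\mathbf u)$ for every $F$ and $\mathbf u$.*

*(ii) Let $\beta<1$ and let all levels be tied. Then (i) remains true if $\alpha_j$ is replaced by predictable gains $\alpha_{n,j}\in[c/\log(n+1),1/c]$, $c>0$. If moreover no $\lambda_j$ equals $1/2$, then $\widetilde C_n(\mathbf u)\to C^\boxplus(\bar{\mathbf u})$, where $\bar u_j$ is whichever of $F_j(q_j-)$ and $F_j(q_j)$ is closer to $u_j$.*

*(iii) Let $\beta\ge1$ and $d=2$. If $X_1=X_2$ is Bernoulli with $u_1=u_2<\mathbf P(X_1=0)<1$, and both coordinates use the same constants, then $\liminf\mathcal C_n(\mathbf u)>C^\boxplus(\mathbf u)$.*

*(iv) If $\beta<1$, the gains are constant, $\mathbf X$ is integer-valued and all levels are tied, then*
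$$\mathcal C_n(\mathbf u)-C^\boxplus(\mathbf u)=\frac1n\sum_{i=1}^n\psi(\mathbf X_i)+B_1b_n+\frac{B_2}{nb_n}+o\Big(b_n+\frac1{nb_n}\Big),$$
*where*
$$B_1\equiv\frac{\beta}{1-\beta}\sum_j\frac{C^{(j)}t_j}{\alpha_j},\qquad B_2\equiv\frac1\beta\sum_{j<\ell}C^{(j\ell)}\sigma_{j\ell}\frac{c_jc_\ell}{c_j+c_\ell}.$$

In the setting of (iv) with $\beta=1/2$, the sequence $n^{1/2}\{\mathcal C_n(\mathbf u)-C^\boxplus(\mathbf u)\}$ is asymptotically normal with mean $B_1b+B_2/b$ and variance $\mathrm{Var}\,\psi(\mathbf X)$. This is the asymptotic variance of the batch estimator (Genest et al., 2014, Theorem 3.1), whatever the gains. The variance inflation found by Camirand Lemyre and Decrouez (2021) for smooth margins therefore disappears, but a bias takes its place. When $B_1B_2\ne0$, no other $\beta\in(0,1)$ gives the rate $n^{-1/2}$.

## 4. Examples

Bernoulli margins allow exact computations. Let $\mathbf P(X_j=0)=p>u_j$ and $\mathbf P(X_j=1)=1-p$. The walk (2.2) tends to $-\infty$ as soon as it falls below $u_j$, so that
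$$W_j=u_j+M,\qquad M\equiv\sup_{k\ge0}\sum_{i\le k}\{u_j-\mathbf 1(X_{i,j}=0)\}.\tag{4.1}$$
For $u_j=1/2$, we have $\mathbf P(2M\ge l)=\{(1-p)/p\}^l$ for integers $l\ge0$, and hence $m_j=(1-p)/(4p-2)$.

First take $X_1=X_2$ and $p=3/4$. Formula (A.3) below gives
$$C^\star(1/2,1/2)=p\,\mathbf E\min(1,1/2+M)^2=3/8,\qquad\text{whereas}\qquad C^\boxplus(1/2,1/2)=1/3.$$
By continuity, $C_n$ has an asymptotic bias close to $1/24$, relative to $C^\boxplus$, at almost every nearby point.

Next take independent variables with $\mathbf P(X_1=0)=2/3$ and $\mathbf P(X_2=0)=5/8$, and let $\mathbf u=(1/2,1/2)$. Then $\omega_1^{-1}=2\log3$ and $\omega_2^{-1}=2\log2$, so ($\mathcal R$) holds and $C_n(\mathbf u)$ diverges almost surely. Appendix C explains why. Each recursion favors either the even or the odd observations. Asymptotically, the first changes its preference whenever $n$ triples, and the second whenever $n$ doubles. The local mean of $A_{n,1}A_{n,2}$ is $1/4+1/48$ when the two agree and $1/4-1/48$ when they do not.

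Resonance is common on regular grids. For instance, 73 of the 81 points of $\{0.1,\dots,0.9\}^2$ are resonant.

## 5. Discussion

With ties, the bandwidth determines what is being estimated. For constant gains and a common bandwidth $bn^{-\beta}$ with $0<\beta<1$, the kernel estimator is consistent for $C^\boxplus$ in every case. Neither indicator-based estimator has this property.

Two questions remain open. We give no rate in Theorem 2. We also do not classify the behavior of $C_n$ for all $F$ when a tied level is rational. In particular, the phase introduced in Appendix B can become trapped when $|m_j|<1/(2r_j)$. This case may be delicate: for a constant variable and $u_j=1/2$, recursion (2.1) is the greedy signed harmonic sum, which Bettin et al. (2020) relate to the Thue–Morse sequence.

## Appendix A. Proof of Theorem 1

Throughout the appendices, the index $j$ is dropped when a single coordinate is considered. For a tied level, let $\iota_k\equiv\mathbf 1(X_k<q)$ and $\tau_k\equiv\mathbf 1(X_k=q)$. Then $Y_k=\Psi_k(Y_{k-1})$, where $\Psi_k(y)\equiv y-u+\iota_k+\tau_k\mathbf 1(y\ge u)$.

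*Step I.* The variables
$$M^+\equiv\sup_{k\ge0}\sum_{i\le k}(u-\iota_i-\tau_i),\qquad M^-\equiv\sup_{k\ge0}\sum_{i\le k}(\iota_i-u)$$
are maxima of random walks with bounded steps and negative drift. They are thus integrable, and each vanishes with positive probability. We have $Y_k(y)\to+\infty$ if $y\ge u+M^+$, and $Y_k(y)\to-\infty$ if $y<u-M^-$. So $W$ is integrable, and the probability that $Y_k(y)$ tends to $+\infty$ or to $-\infty$ is bounded below uniformly in $y$. By Lévy's zero–one law, this probability equals one.

Put $s(y)\equiv\mathbf 1\{Y_k(y)\to-\infty\}$ and $h(y)\equiv\mathbf Es(y)$. The function $h$ is nonincreasing, with limits 1 at $-\infty$ and 0 at $+\infty$. Hence $\int\{h(y)-h(y+c)\}dy=c$ for every $c$. Conditioning on the first step gives
$$h(y)-\mathbf Eh(y-u+\iota_1)=-p\,\mathbf 1(y\ge u)\{h(y-u)-h(y-u+1)\}.$$
Integrating over $\mathbb R$ yields $F(q-)-u=-p\int_0^1h$, that is,
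$$\int_0^1h(y)\,dy=\lambda.\tag{A.1}$$

Let $y<u\le y'$. On the event $\tau_1=\dots=\tau_k=1$, we have $Y_k(y)=y-ku$ and $Y_k(y')=y'+k(1-u)$. Since $s(y)\ge s(y')$ always, it follows that $h(y)-h(y')\ge p^k[h(u-ku)-h\{u+k(1-u)\}]$. This bound is positive for large $k$, so
$$h(u-)>h(u).\tag{A.2}$$

*Step II.* Condition on $X_0=x$. By the law of large numbers, the walk (2.2) tends to $-\infty$ if $v>F(x)$ and to $+\infty$ if $v<F(x-)$. For $v$ strictly between these values, (A.1) shows that it tends to $-\infty$ with probability $\{v-F(x-)\}/\{F(x)-F(x-)\}$. This event contains $\{U<v\}$ and is contained in $\{U\le v\}$. Therefore $U$ is conditionally uniform on $[F(x-),F(x)]$.

The pair $(X_0,U)$ thus has the same law as for the distributional transform. So $U$ is uniform and $F^{-1}(U)=X_0$ almost surely (Rüschendorf, 2009), and $C^\star$ is a copula of $F$. Each $U_j$ depends only on $\Theta_j$ and on the $j$th coordinates of the data, which completes the proof of (i).

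The same argument gives, with $\mathbf s(\boldsymbol\Theta)\equiv(s_j(\Theta_j))_{j\in J}$,
$$C^\star(\mathbf u)=\mathbf E\Lambda\{\mathbf s(\boldsymbol\Theta)\},\qquad\Lambda(\mathbf s)\equiv\mathbf E\Big[\prod_{j\in J}(\iota_{0,j}+\tau_{0,j}s_j)\prod_{j\notin J}a_j(X_{0,j})\Big].\tag{A.3}$$

*Step III.* Let $d=2$. By (A.1) and (A.3), $C^\star(\mathbf u)=C^\boxplus(\mathbf u)$ unless both levels are tied. In that case,
$$C^\star(\mathbf u)-C^\boxplus(\mathbf u)=\mathbf P(X_1=q_1,X_2=q_2)\,\mathrm{Cov}\{s_1(\Theta_1),s_2(\Theta_2)\}.$$
Under the hypothesis of (ii), bounded nondecreasing functions of $X_1$ and of $X_2$ have nonnegative covariance (Lehmann, 1966). The indicator $\mathbf 1\{Y_{k,j}(\Theta_j)<0\}$ is nondecreasing in each $X_{i,j}$. Replacing $\mathbf X_2,\dots,\mathbf X_k$, one at a time, by vectors with the same margins and independent components thus cannot increase the covariance of the two indicators. Letting $k\to\infty$, we get
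$$\mathrm{Cov}\{s_1(\Theta_1),s_2(\Theta_2)\}\ge\mathrm{Cov}\{f_1(X_1),f_2(X_2)\},\qquad f_j(x)\equiv\mathbf E\{s_j(\Theta_j)\mid X_{1,j}=x\}.$$

Conditioning on the first step shows that $f(x)$ equals a constant minus $c'\mathbf 1(x<q)+c''\mathbf 1(x\le q)$. Here $c'$ and $c''$ are the integrals of $h(y)-h(y+1)$ over $(-u,0)$ and $(0,1-u)$. Both are positive, because (A.2) makes the integrand positive on $(u-1,u)$. On the other hand, $a(x)=(1-\lambda)\mathbf 1(x<q)+\lambda\mathbf 1(x\le q)$. Hence $\mathrm{Cov}\{f_1(X_1),f_2(X_2)\}$ and $C^\boxplus(\mathbf u)-u_1u_2$ are combinations, with positive coefficients, of the same four nonnegative covariances. This proves (ii). □

## Appendix B. Proof of Theorem 2

Let $\mathcal F_n$ be generated by $\mathbf X_1,\dots,\mathbf X_n$. We use two standard facts. A square-integrable martingale with predictable variation $V_n$ is almost surely $o(V_n)+O(1)$. Sums of martingale differences over windows are controlled by the Azuma–Hoeffding inequality and the Borel–Cantelli lemma. Step I also serves in Appendix D.

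*Step I.* We first locate the quantile estimates.

**Lemma 1.** *Let $D_n=D_{n-1}+\eta_n/n$ be adapted, with $|\eta_n|\le c$, and let $w_n=\varepsilon n^{-\beta}$ with $\varepsilon\ge0$ and $\beta>0$. Suppose that, for some $\delta>0$ and all large $n$, $\mathbf E(\eta_n\mid\mathcal F_{n-1})\le-\delta/\log n$ on $\{D_{n-1}>w_n\}$. Then $D_n\le2w_n+O(n^{-1}\log^4n)$ almost surely.*

*Proof.* Put $L_n=\lceil\log^4n\rceil$, and call $i$ high if $D_i>w_{i+1}$. By Azuma's inequality, the sum of $\eta_i-\mathbf E(\eta_i\mid\mathcal F_{i-1})$ over $n<i\le n+L_n$ is almost surely $o(L_n/\log n)$. So, for large $n$, if $n,\dots,n+L_n-1$ are all high, then
$$D_{n+L_n}-D_n\le-\delta L_n/(2n\log n).$$
Since $\sum1/(n\log n)=\infty$, infinitely many indices are not high. If $n-1$ is not high, then $D_n\le w_n+c/n$. As $w_n-w_{n+L_n+1}=O(L_nn^{-1-\beta})$, the display shows that a run of high indices starting at a large $n$ has length at most $L_n$. On such a run, $D_i\le w_n+cL_n/n$. □

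**Lemma 2.** *For the plain recursion, and for the smooth one under ($\mathcal K$), almost surely $n^{-1}\sum_{i\le n}A_i\to u$ and $Q_n$ has a limit $Q$ with $F(Q-)\le u\le F(Q)$. If $u$ is not tied, then $n^{-1}\sum_{i\le n}|A_i-a(X_i)|\to0$ almost surely.*

*Proof.* Put $b_n=0$ in the plain case. We have $(Q_{n-1}-q)\,\mathbf E(u-A_n\mid\mathcal F_{n-1})\le b_n$, whence
$$\mathbf E\{(Q_n-q)^2\mid\mathcal F_{n-1}\}\le(Q_{n-1}-q)^2+2\alpha b_n/n+\alpha^2/n^2.$$
So $(Q_n-q)^2$ converges (Robbins and Siegmund, 1971). Since the steps vanish, $Q_n$ has a limit $Q$. Kronecker's lemma then gives $n^{-1}\sum A_i\to u$.

Let $p'=F(Q)-F(Q-)$, and let $l_n\in[0,1]$ be the value that $A_n$ would take if $X_n$ were equal to $Q$. By dominated convergence, $\mathbf E(A_n\mid\mathcal F_{n-1})=F(Q-)+p'l_n+o(1)$. The Cesàro means of this sequence tend to $u$, so $F(Q-)\le u\le F(Q)$.

If $u$ is not tied, then $u=F(Q-)+p'l$ with $l\in\{0,1\}$, and $a(x)=\mathbf 1(x<Q)+l\,\mathbf 1(x=Q)$ for $F$-almost all $x$. Thus $\mathbf E\{|A_n-a(X_n)|\mid\mathcal F_{n-1}\}=p'|l_n-l|+o(1)$. The sequence $p'(l_n-l)$ has constant sign and its Cesàro means tend to zero, which gives the last claim. □

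*Step II.* In Steps II to IV, the recursion is plain and vectors are indexed by $J$. We identify the torus with $[0,1)^J$ and write $\{\cdot\}$ for fractional parts. Let $\mathbb G$ be the closure of $\mathbb Z\mathbf u$ in the torus. In each coordinate, define
$$\Phi_k(z)\equiv z+u-\iota_k-\tau_k\mathbf 1(z\ge0).$$
This map is nondecreasing on each coset of $\mathbb Z$. When $z-y'$ is an integer, checking the cases $y'\ge0$ and $y'<0$ shows that $z-\mathbf 1(z\ge0)\ge y'$ if and only if $z\ge y'+\mathbf 1(y'\ge0)$. Taking $y'=y-u$, we obtain the duality
$$\Phi_k(z)\ge y\iff z\ge\Psi_k(y)\qquad\text{whenever }y-z-u\in\mathbb Z.\tag{B.1}$$
For $\theta\in[0,1)$, let $\zeta(\theta)$ be the largest $y\in\theta+\mathbb Z$ with $s(y)=1$. Then $\mathbf 1\{\zeta(\theta)\ge0\}=s(\theta)$.

**Lemma 3.** *Let $\mathbf Z$ and $\boldsymbol\Theta'$ be independent of the data, with $\{\mathbf Z\}$ and $\boldsymbol\Theta'$ both uniform on $\boldsymbol\theta+\mathbb G$. The Markov chain generated by the maps $\Phi_k$ and started at $\mathbf Z$ converges in law to $(\zeta_j(\Theta'_j))_{j\in J}$.*

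*Proof.* The $k$th state has the law of $\mathbf Z^{(k)}=\Phi_1\circ\dots\circ\Phi_k(\mathbf Z)$. Its fractional part $\boldsymbol\theta^{(k)}=\{\mathbf Z+k\mathbf u\}$ is independent of the data and distributed as $\boldsymbol\Theta'$. For integers $l_j$, (B.1) shows that $Z^{(k)}_j\ge\theta_j^{(k)}+l_j$ if and only if $Z_j\ge Y_{k,j}(\theta_j^{(k)}+l_j)$. Each $Y_{k,j}(\Theta'_j+l_j)$ tends to $+\infty$ or $-\infty$, while $\mathbf Z$ does not depend on $k$. Hence, for every Borel set $B$,
$$\mathbf P(\boldsymbol\theta^{(k)}\in B,\ \mathbf Z^{(k)}\ge\boldsymbol\theta^{(k)}+\mathbf l)\to\mathbf P\big(\boldsymbol\Theta'\in B,\ s_j(\Theta'_j+l_j)=1\text{ for all }j\big).$$
This is the claim. □

We need the mean $\bar z_j(\theta_j)$ of $\zeta_j(\Theta_j')$. If $u$ is irrational, $\Theta'$ is uniform on $[0,1)$. Given $W$, the variable $\zeta(\Theta')$ is then uniform on $(W-1,W)$, so $\bar z=m$. If $u$ is rational, $s(y)$ depends only on $\lfloor ry\rfloor$. Therefore $\bar z(\theta)-\{r\theta\}/r$ is constant. Since $\bar z$ has average $m$,
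$$\bar z(\theta)=m+(\{r\theta\}-1/2)/r.\tag{B.2}$$
We call $\theta_j$ *regular* if $u_j$ is irrational or $r_j\theta_j\notin\mathbb Z$. We call $\boldsymbol\theta$ regular if all its coordinates are.

*Step III.* Put $Z_{n,j}\equiv n(Q_{n,j}-q_j)/\alpha_j$ and $S_{n,j}\equiv\mathbf 1(Z_{n,j}\ge0)$. From (2.1),
$$Z_{n+1}=Z_n+u-A_{n+1}+Z_n/n.\tag{B.3}$$
As $A_{n+1}$ is an integer, the *phase* $\boldsymbol\phi_n\equiv\mathbf Z_n-n\mathbf u$, taken modulo 1, satisfies
$$\boldsymbol\phi_{n+1}=\boldsymbol\phi_n+\mathbf Z_n/n.\tag{B.4}$$
With $\delta=p\min(\lambda,1-\lambda)$, the conditional mean of $u-A_{n+1}$ is at most $-\delta$ if $Z_n\ge0$, and at least $\delta$ otherwise. Lemma 1, applied to $\pm(Q_n-q)$ with $\varepsilon=0$, gives $Z_n=O(\log^4n)$ almost surely. Also, $A_{n+1}=\iota_{n+1}+\tau_{n+1}S_n$ unless $0<|X_{n+1}-q|\le|Q_n-q|$. Therefore
$$\mathbf P(A_{n+1}\ne\iota_{n+1}+\tau_{n+1}S_n\mid\mathcal F_n)\to0.\tag{B.5}$$

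Let $\langle\cdot\rangle_n$ denote the average over the window $n\le i<n+\lceil n^{1/2}\rceil$, and let $\mu_n$ be the empirical law of $(\mathbf Z_i,\mathbf S_i)$ over this window. Martingale differences bounded by a power of $\log i$ have window averages tending to zero almost surely. By truncation, the same is true when the bound is predictable and almost surely of that order.

**Lemma 4.** *Almost surely, $\langle|\mathbf Z_i|^2\rangle_n$ is bounded and the following holds. Suppose that, along a subsequence, $\boldsymbol\phi_n\to\boldsymbol\theta$ and $\mu_n$ converges weakly to the law of $(\mathbf Z,\mathbf S)$. Then:*

*(a) if $\boldsymbol\theta$ is regular, $\mathbf S$ has the law of $\mathbf s(\boldsymbol\Theta')$, with $\boldsymbol\Theta'$ as in Lemma 3;*

*(b) $|\mathbf EZ_j-m_j|\le1/(2r_j)$, and $\mathbf EZ_j=\bar z_j(\theta_j)$ if $\theta_j$ is regular.*

*Proof.* For large $i$, (B.3) and Taylor's formula give
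$$|Z_{i+1}|^3-|Z_i|^3\le3Z_i|Z_i|(u-A_{i+1})+c(1+|Z_i|).$$
The first term on the right has conditional mean at most $-3\delta Z_i^2$. Averaging over a window yields $3\delta\langle Z_i^2\rangle_n\le c(1+\langle|Z_i|\rangle_n)+o(1)$, so $\langle Z_i^2\rangle_n$ is bounded.

The limit $(\mathbf Z,\mathbf S)$ has three properties.

First, $\mathbf 1(Z_j>0)\le S_j\le\mathbf 1(Z_j\ge0)$, since these inequalities define a closed set.

Second, (B.4) gives $\mathbf Z_i=\boldsymbol\phi_n+i\mathbf u+o(1)$ modulo 1, uniformly over the window. By Weyl's criterion, $\{\mathbf Z\}$ is uniform on $\boldsymbol\theta+\mathbb G$.

Third, take $f$ in a countable measure-determining class of bounded Lipschitz functions. Put $\tilde f(\mathbf z,\mathbf s)\equiv\mathbf Ef\{(z_j+u_j-\iota_{0,j}-\tau_{0,j}s_j)_j\}$. By (B.3) and (B.5), $\mathbf E\{f(\mathbf Z_{i+1})\mid\mathcal F_i\}=\tilde f(\mathbf Z_i,\mathbf S_i)+o(1)$. Averaging gives $\mathbf Ef(\mathbf Z)=\mathbf E\tilde f(\mathbf Z,\mathbf S)$. So $(Z_j+u_j-\iota_{0,j}-\tau_{0,j}S_j)_j$ has the law of $\mathbf Z$ when $\mathbf X_0$ is independent of $(\mathbf Z,\mathbf S)$.

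If $\theta_j$ is regular, the second property gives $\mathbf P(Z_j=0)=0$, so $S_j=\mathbf 1(Z_j\ge0)$. For regular $\boldsymbol\theta$, the law of $\mathbf Z$ is then invariant for the chain of Lemma 3, which proves (a). The same argument in one coordinate proves (b) for regular $\theta_j$.

It remains to treat a coordinate with $Z\in r^{-1}\mathbb Z$. Consider the stationary chain that, at each step, draws $S$ from its conditional law given $Z$ and moves to $Z+u-\iota_k-\tau_kS$. Fix $\varepsilon\in(0,1/r)$. A step from $z$ ends between $\Phi_k(z)$ and $\varepsilon+\Phi_k(z-\varepsilon)$. By monotonicity on cosets of $\mathbb Z$, this chain stays above the $\Phi$-chain started at $Z$, and below $\varepsilon$ plus the $\Phi$-chain started at $Z-\varepsilon$. Lemma 3 shows that the law of $Z$ lies stochastically between two laws with means $\bar z(0)$ and $\varepsilon+\bar z(1-\varepsilon)$. By (B.2), these means are $m-1/(2r)$ and $m+1/(2r)$. □

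*Step IV.* Let $P_i\equiv\prod_{j\in J}A_{i,j}\prod_{j\notin J}a_j(X_{i,j})$. By Lemma 2, $C_n(\mathbf u)=n^{-1}\sum_{i\le n}P_i+o(1)$. By (B.5),
$$\langle P_{i+1}\rangle_n=\langle\Lambda(\mathbf S_i)\rangle_n+o(1).\tag{B.6}$$
Under the hypothesis of the theorem, $\mathbb G$ is the whole torus and every $\boldsymbol\theta$ is regular. The sequence $(\mu_n)$ is tight. By Lemma 4(a) and (A.3), every limit point of (B.6) equals $C^\star(\mathbf u)$. Cutting $\{1,\dots,n\}$ into consecutive windows completes the proof. □

## Appendix C. Proof of Theorem 3

We show that the phase follows a deterministic flow on the time scale $\log n$, in the spirit of the ODE method (Benaïm, 1999). All statements hold on the almost sure event of Appendix B.

*Step I.* By ($\mathcal R$) and (B.2), $\bar z_j$ has constant sign and is bounded away from zero. Moreover, $\int_0^1dy/\bar z_j(y)=1/\omega_j$. Define a flow $\varphi_t$ on the torus by letting its $j$th coordinate be the monotone solution of $\dot y=\bar z_j(y)$.

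The homeomorphism $\theta_j\mapsto\omega_j\int_0^{\theta_j}dy/\bar z_j(y)$ transforms $\varphi_t$ into the linear flow with velocity $(\omega_1,\dots,\omega_d)$. By Kronecker's theorem, every orbit is dense. The flow preserves the product $\rho$ of the probability measures $\omega_j\,dy/\bar z_j(y)$. Each orbit is at a regular point for all but countably many $t$.

Lift the phase to $\mathbb R^d$ using (B.4). Cut the integers into consecutive windows, and interpolate the phase linearly in $\log n$ between their starting points. The interpolation error tends to zero, and the slope over the window starting at $n$ is $\langle\mathbf Z_i\rangle_n+o(1)$. By Lemma 4(b) and the bound on second moments, the $j$th slope is within $o(1)$ of $[m_j-1/(2r_j),m_j+1/(2r_j)]$, an interval that excludes zero. It equals $\bar z_j(\phi_{n,j})+o(1)$, uniformly while $\phi_{n,j}$ stays away from the irregular points.

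Suppose that $\boldsymbol\phi_n\to\boldsymbol\theta$ along a subsequence. By the Arzelà–Ascoli theorem, the paths $t\mapsto\boldsymbol\phi_{\lceil ne^t\rceil}$ have locally uniform limit points. Each limit has strictly monotone coordinates that solve the above equation at regular points. Hence, along this subsequence,
$$\boldsymbol\phi_{\lceil ne^t\rceil}\to\varphi_t(\boldsymbol\theta)\qquad\text{for all }t\in\mathbb R.\tag{C.1}$$
The set of limit points of $(\boldsymbol\phi_n)$ is thus nonempty, closed and invariant. It is therefore the whole torus.

*Step II.* Put $g_j(y)\equiv F_j(q_j-)+p_jh_j(\{y\})$. By (A.1), $\int_0^1g_j=u_j$. Define
$$G(\boldsymbol\theta)\equiv\int_{\mathbb G}\prod_jg_j(\theta_j+x_j)\,d\mathbf x,\qquad\Gamma(\boldsymbol\theta)\equiv\int_{-\infty}^0e^tG\{\varphi_t(\boldsymbol\theta)\}\,dt,$$
where $d\mathbf x$ is the Haar probability measure. The function $G$ is continuous at regular points. Indeed, translation is continuous in $L^1$ for an irrational coordinate, while for a rational coordinate $g_j(y)$ depends only on $\lfloor r_jy\rfloor$. By dominated convergence, $\Gamma$ is continuous everywhere.

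The components are independent, so $\mathbf E\Lambda\{\mathbf s(\boldsymbol\Theta')\}=G(\boldsymbol\theta)$. Consider again a subsequence with $\boldsymbol\phi_n\to\boldsymbol\theta$. By (B.6), (C.1) and Lemma 4(a), $\langle P_{i+1}\rangle_{\lceil xn\rceil}\to G\{\varphi_{\log x}(\boldsymbol\theta)\}$ for almost every $x\in(0,1)$. Since
$$C_n(\mathbf u)=\int_0^1\langle P_{i+1}\rangle_{\lceil xn\rceil}\,dx+o(1),$$
we get $C_n(\mathbf u)\to\Gamma(\boldsymbol\theta)$ along the subsequence. By Step I, the set of limit points of $C_n(\mathbf u)$ is exactly the range of $\Gamma$, a nonrandom interval.

*Step III.* The measure $\rho$ is invariant under the flow and under translations by $\mathbb G$. For rational $u_j$, its $j$th factor gives mass $1/r_j$ to each cell $[l/r_j,(l+1)/r_j)$, on which $g_j$ is constant. Therefore $\int\Gamma\,d\rho=\int G\,d\rho=u_1\cdots u_d$. As $\rho$ has full support, (i) follows if $\Gamma$ is not constant.

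Suppose that $\Gamma$ is constant. Differentiating $e^t\Gamma\{\varphi_t(\boldsymbol\theta)\}=\int_{-\infty}^te^xG\{\varphi_x(\boldsymbol\theta)\}dx$ at $t=0$ shows that $G$ equals the same constant at all regular points.

Now take $\mathbf k$ as in the definition of resonance, and set to zero the entries with $k_ju_j\in\mathbb Z$. We still have $\mathbf k\ne0$ and $\mathbf k^\top\mathbf u\in\mathbb Z$. Hence the Fourier coefficients satisfy $\widehat G(\mathbf k)=\prod_j\widehat g_j(k_j)$. If $k_j=0$, the $j$th factor is $u_j$. Otherwise, integration by parts gives
$$\int_0^1h_j(y)\sin(2\pi k_jy)\,dy=\frac1{2\pi k_j}\int_{(0,1)}\{1-\cos(2\pi k_jy)\}\,|dh_j|(y).$$
This is nonzero, because $h_j$ jumps at $u_j$ by (A.2) and $k_ju_j\notin\mathbb Z$. So $\widehat G(\mathbf k)\ne0$, a contradiction.

*Step IV.* Fix $u$ and $F(q-)$, and increase $F(q)$. This can be realized by turning some observations larger than $q$ into ties, which can only increase the walks and decrease $W$. The law of $W$ does change, since $\lambda$ changes in (A.1). Thus $m$ is strictly decreasing in $F(q)$.

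For irrational levels, a given relation $\sum k_jm_j=0$ with $k_\ell\ne0$ therefore holds for at most one value of $F_\ell(q_\ell)$ when the others are fixed. Fubini's theorem gives the second assertion of (ii).

For Bernoulli margins, (4.1) shows that $m_j\to\infty$ as $p\downarrow u_j$, because a nondegenerate centered random walk has infinite supremum. So $m_j>1/(2r_j)$ on an interval of values of $p$, and $\omega_j$ is injective on this interval. We can then choose each $\omega_j$ in turn outside the rational span of the previous ones. □

## Appendix D. Proof of Theorem 4

*Step I.* Let $\beta<1$, consider a tied level, and allow the gains of (ii). Put $T_n\equiv(Q_n-q)/b_{n+1}$ and $D_n\equiv b_{n+1}(T_n-t)$. Then $n(D_n-D_{n-1})=\alpha_n(u-A_n)+O(n^{-\beta})$. For $\varepsilon>0$, on the event $D_{n-1}>\varepsilon b_n$ we have
$$\mathbf E(A_n\mid\mathcal F_{n-1})\ge\mathbf EH\{t+\varepsilon+(q-X)/b_n\}\to F(q-)+pH(t+\varepsilon)>u.$$
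So Lemma 1 applies to $D_n$, and by symmetry to $-D_n$. As $\varepsilon$ is arbitrary and $\beta<1$, we obtain $T_n\to t$ almost surely.

It follows that $\mathbf E\{|A_n-a(X_n)|\mid\mathcal F_{n-1}\}\to0$. Together with Lemma 2 for the untied levels and the law of large numbers, this proves (i) and the first claim of (ii). Moreover, $Q_n\to q$. If $\lambda\ne1/2$, then $Q_n-q$ eventually has the sign of $t$, which is that of $\lambda-1/2$. So $\mathbf 1(X_n\le Q_{n-1})$ agrees, with conditional probability tending to one, with $\mathbf 1(X_n\le q)$ if $\lambda>1/2$ and with $\mathbf 1(X_n<q)$ if $\lambda<1/2$. This completes (ii).

*Step II.* In the setting of (iii), the two recursions coincide and $Q_n\to0$ by Lemma 2. Eventually $A_i=\tau_iH(T_{i-1})$, so the Cesàro means of $H(T_i)$ tend to $\lambda$. Since $C^\boxplus(\mathbf u)=p\lambda^2$,
$$\mathcal C_n(\mathbf u)-C^\boxplus(\mathbf u)=\frac pn\sum_{i\le n}\{H(T_i)-\lambda\}^2+o(1).$$
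When $i$ is large and $X_i=1$, we have $T_i\ge T_{i-1}b_i/b_{i+1}+\alpha u/b$, because $\beta\ge1$. So $T_{i-1}$ and $T_i$ cannot both lie within $\alpha u/(3b)$ of $t$. Such indices have frequency $1-p$, and $H$ is strictly increasing at $t$. This proves (iii).

*Step III.* In the setting of (iv), for large $i$,
$$A_{i,j}=a_j(X_{i,j})+\tau_{i,j}e_{i,j},\qquad e_{i,j}\equiv H(T_{i-1,j})-\lambda_j.$$
Put $x_{i,j}\equiv T_{i,j}-t_j$, which tends to zero. Then $e_{i,j}=\{K(t_j)+o(1)\}x_{i-1,j}$. With $\gamma_i\equiv1/(ib_i)$, recursion (2.1) becomes $x_{i,j}=x_{i-1,j}+\alpha_j\gamma_i(u_j-A_{i,j})+O(1/i)$. Therefore
$$\begin{aligned}\frac{x_{i,j}x_{i,\ell}-x_{i-1,j}x_{i-1,\ell}}{\gamma_i}={}&\alpha_\ell x_{i-1,j}(u_\ell-A_{i,\ell})+\alpha_jx_{i-1,\ell}(u_j-A_{i,j})\\&+\alpha_j\alpha_\ell\gamma_i(u_j-A_{i,j})(u_\ell-A_{i,\ell})+o(b_i).\end{aligned}$$

Sum over $i\le n$, and put $V_n\equiv\sum_{i\le n}|\mathbf x_{i-1}|^2$ and $R_n\equiv nb_n+1/b_n$. Summation by parts shows that the left side contributes $o(nb_n)$. On the right side, we use $\mathbf E(u_j-A_{i,j}\mid\mathcal F_{i-1})=-p_je_{i,j}$ for large $i$, the equivalence $\sum_{i\le n}\gamma_i\sim1/(\beta b_n)$ and the martingale law of large numbers. This gives
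$$(c_j+c_\ell)\sum_{i\le n}x_{i-1,j}x_{i-1,\ell}=\frac{\alpha_j\alpha_\ell\sigma_{j\ell}}{\beta b_n}+o(V_n+R_n).\tag{D.1}$$
Taking $j=\ell$ and summing over $j$ yields $V_n=O(R_n)$.

Now expand $\prod_jA_{i,j}$ in the variables $e_{i,j}$, and replace each nonconstant term by its conditional mean. The martingale remainders and the terms of degree at least three contribute $o(R_n)$. Hence
$$n\mathcal C_n(\mathbf u)=\sum_{i\le n}\prod_ja_j(X_{i,j})+\sum_jC^{(j)}\sum_{i\le n}p_je_{i,j}+\sum_{j<\ell}C^{(j\ell)}p_jp_\ell\sum_{i\le n}e_{i,j}e_{i,\ell}+o(R_n).$$
By (D.1), the third term equals $B_2/b_n+o(R_n)$. For the second term,
$$\sum_{i\le n}p_je_{i,j}=\sum_{i\le n}(A_{i,j}-u_j)-\sum_{i\le n}\{a_j(X_{i,j})-u_j\}+o(R_n).$$
Finally, (2.1) and $T_{n,j}\to t_j$ give
$$\alpha_j\sum_{i\le n}(A_{i,j}-u_j)=\sum_{i=0}^{n-1}(Q_{i,j}-q_j)-n(Q_{n,j}-q_j)=\frac{\beta t_j}{1-\beta}\,nb_n+o(nb_n).$$
Collecting these terms and dividing by $n$ proves (iv). □
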